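# Sharp Sampling Rates for Tensorized Matrix Completion

Claude

*Autonomous unpublished manuscript*

## Abstract

A matrix whose columns lie in a union of subspaces can be completed by tensorizing its columns and solving a low-rank completion problem. For $K$ generic $r$-dimensional subspaces and tensor order $p$, Ongie, Pimentel-Alarcón, Balzano, Willett and Nowak found a sufficient number of entries per column when $p=2$, $r\le 2$ or $K\le p$, and conjectured that it always suffices. They also saw that the tensorized subspace can sometimes be identified from fewer entries than a parameter count predicts.

We determine how far these results can be improved. For fixed $p\ge6$ and $K\ge2$, the threshold for unique completion is $\max\{2,K^{1/p}\}\,r+O(\log^{p-1}r)$. When $K\ge 2^p$, this many entries are necessary even to identify the tensorized subspace. For smaller $K$, identification can beat the count by an asymptotic factor of at most $p^{1/p}$, and this factor is attained. The same statements hold for $p=3,4,5$ outside the range $2^p<K<3^p$. The main step proves the Carlini–Catalisano–Geramita maximal rank conjecture for subspaces of proportional dimension, up to a polylogarithmic change in their dimensions.

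## 1 Introduction

Data drawn from several subspaces can form a full-rank matrix even when each subspace is small. Low algebraic dimension matrix completion (LADMC) [1] handles such data by replacing each column $x$ with $x^{\otimes p}$. The new columns span a *tensorized subspace* of small relative dimension, so low-rank completion becomes applicable.

Suppose there are $K$ generic subspaces of dimension $r$, and $m$ entries of each column are observed. Each tensorized column then has $\binom{m+p-1}{p}$ known entries, while the rank is at most $K\binom{r+p-1}{p}$. These numbers cross near $m=K^{1/p}r$. The theory in [1] leaves the meaning of this count open in both directions.

- **Sufficiency.** The count, together with $m\ge 2r$ and $p$ further entries, is proved sufficient only for $p=2$, $r\le2$ or $K\le p$. The remaining cases rest on a conjecture.
- **Necessity.** The count is not necessary for identifying the tensorized subspace [1, Example 3]. In [1, Table 1] the saving grows with $r$, and its possible size is not determined.

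This paper gives lower bounds and constructions that meet.

**Theorem (simplified).** *Fix $p\ge6$ and $K\ge2^p$, or $p\ge 3$ and $K\ge 3^p$. There is a constant $C$ such that the following holds for all large $r$ and sufficiently large ambient dimension. With $K^{1/p}r+C\log^{p-1}r$ entries per column and enough columns, the tensorized matrix has a unique low-rank completion. With $K^{1/p}r-C\log^{p-1}r$ entries per column, the tensorized subspace cannot be identified from its canonical projections.*

The proof treats a tensor product of subspaces as a box whose sides are their relative dimensions. With coordinate subspaces, reaching the count would mean cutting a cube into $K$ equal cubes, which requires $K$ to be a perfect $p$th power. Generic subspaces are more flexible: five equal rectangles with irrational sides can fill a square in the sense of linear algebra. We use this fact at most $p-1$ times to reduce the problem to packing dominoes. A recursive halving argument then transfers the result to symmetric powers.

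Section 2 fixes notation, Section 3 states the results, and the appendices contain the main proofs.

### 1.1 Related Work

Polynomial lifts for matrix completion were proposed in [2]. Their analysis in [1] leads to the Hilbert function of a generic union of subspaces. Carlini, Catalisano and Geramita conjectured that this function equals the parameter count whenever the subspaces meet pairwise only at the origin [3]. This is known for $r\le2$ [4], for $p=2$ [5], and for $K\le p$ [6].

More recent results concern other regimes. Write $M=\binom{m+p-1}{p}$ and $\rho=\binom{r+p-1}{p}$. The method of Blomenhofer and Casarotti [7] gives the expected value when $|K-M/\rho|\ge\rho$, so it locates the threshold only when $K$ is large compared with $r^p$. Bhaskara et al. [8] prove a robust form of independence for tensorized subspaces, with a constant-factor loss. The papers [9, 10, 11] bound the growth of the regularity with the number of subspaces. To our knowledge, none of these gives the constant $K^{1/p}$ for fixed $p\ge3$ and fixed $K \ge 2^p$.

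We borrow several ideas. Splitting one tensor factor is the inductive device of Abo, Ottaviani and Peterson [12]. Lemma 3 belongs to the theory of quiver representations, and its proof adapts Schofield's dimension counts [13] and a reflection functor [14]. The special role of five subspaces is familiar from sums of projections [15]. Proposition 1 uses Hermite reciprocity and a theorem of Stanley [16].

## 2 Setup

Fix $p\ge3$ and $K\ge2$. Implied constants may depend on $p$ and $K$, and logarithms are to base 2. A property is *generic* if it holds on a nonempty Zariski open set. Generic ranks are the same over $\mathbb R$ and $\mathbb C$.

Let the columns of $X$ lie in a generic union of $r$-dimensional subspaces $U_1,\dots,U_K\subset\mathbb R^d$. The tensorized subspace is
$$\mathcal S=\operatorname{Sym}^pU_1+\dots+\operatorname{Sym}^pU_K .$$
Its annihilator consists of the degree-$p$ forms vanishing on the union. Observing $m$ coordinates of $x$ reveals the $M(m)=\binom{m+p-1}{p}$ entries of $x^{\otimes p}$ that involve only those coordinates. The restriction of $\mathcal S$ to these entries is a *canonical projection of size $m$*.

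Every such projection has the same dimension $R(m)$. For $m\ge r$ this is the dimension of the tensorized subspace of a generic union in $\mathbb R^m$, and for $m\le r$ it is $M(m)$. Put $\rho=M(r)$ and define
$$m_-=\min\{m:R(m)<M(m)\},\qquad m_+=\min\{m:R(m)=K\rho\},$$
$$m_0=\min\{m:M(m)>K\rho\}.$$
Then $m_-\le m_0\le m_++1$ and $m_0=K^{1/p}r+O(1)$. The equality $R(m)=M(m)$ passes to smaller $m$, and $R(m)=K\rho$ passes to larger $m$.

We assume $d>m_++p$, so that $\dim\mathcal S=K\rho$. By Theorem 3 below, this allows $d$ far smaller than $Kr$.

## 3 Theory

### 3.1 Identification and completion

We study two information-theoretic questions from [1], with no limit on the number of columns.

**Question 1.** What is the least $m$, denoted $m_{\rm comp}$, for which some choice of columns and of $m$ observed entries in each makes $X^{\otimes p}$ span $\mathcal S$ and be the only completion of rank at most $K\rho$?

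**Question 2.** What is the least $m$, denoted $m_{\rm id}$, for which $\mathcal S$ is the only subspace of its dimension with its canonical projections of size $m$?

We use [1, Theorem 1] in the following form. If a canonical projection of size $m'$ has dimension $\dim\mathcal S$, and $M(m')>\dim\mathcal S$, then the projections of size $m'+p$ identify $\mathcal S$.

**Lemma 1.** *We have $m_-\le m_{\rm id}\le m_++p+1$ and $m_+\le m_{\rm comp}\le m_++p+1$.*

*Proof.* If $m<m_-$, all projections of $\mathcal S$ of size $m$ are onto. The same is true of every nearby subspace, so $\mathcal S$ is not identified. If $m<m_+$, some nonzero element of $\mathcal S$ vanishes on the observed entries of the first column. Adding it to that column gives a second completion.

At $m=m_++p+1$, identification follows from the quoted theorem with $m'=m_++1$. For completion, observe on every pattern a set of columns whose tensorizations span $\mathcal S$. Each projection of the column space of a completion contains the corresponding projection of $\mathcal S$, which has dimension $K\rho$. If the rank is at most $K\rho$, the projections agree, so the column space is $\mathcal S$. Each projection is injective on $\mathcal S$, so every column is determined. ∎

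The conjecture following Proposition 3 in [1] says that $m_+\le\max\{m_0,2r\}$. Counting bounds $m_-$ only from above and $m_+$ only from below. The opposite bounds are the ones we need.

### 3.2 Generic unions of subspaces

Set
$$n=2\ \text{ if } p\ge6,\qquad n=3\ \text{ if } p\in\{3,4,5\}.$$
Our main result allows subspaces of unequal dimensions.

**Theorem 1.** *Let $\alpha_1,\dots,\alpha_K\in(0,1/n]$ satisfy $\sum_k\alpha_k^p=1$. There is a constant $C$, depending on $p$ and the $\alpha_k$, such that the following hold for all $m\ge2$ and generic subspaces $U_k\subset\mathbb R^m$.*

*(a) If $\dim U_k\ge\alpha_km+C\log^{p-1}m$ for all $k$, then the spaces $\operatorname{Sym}^pU_k$ span $\operatorname{Sym}^p\mathbb R^m$.*

*(b) If $\dim U_k\le\alpha_km-C\log^{p-1}m$ for all $k$, then the spaces $\operatorname{Sym}^pU_k$ are linearly independent.*

The proof is in Appendix A. The bound $\alpha_k\le1/2$ cannot be raised, because two subspaces of dimension above $m/2$ intersect, and then so do their symmetric powers.

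### 3.3 Necessary conditions

**Theorem 2.** *As $r\to\infty$,*
$$m_{\rm id}\ge m_-\ge\theta\,K^{1/p}r-O(\log^{p-1}r),$$
*where one may take*

- *$\theta=1$ if $K\ge n^p$ or $K=2^p$;*
- *$\theta=(1+2^{-p})^{-1}$ if $K\ge2^p$;*
- *$\theta=p^{-1/p}$ for every $K$.*

*Moreover, $m_{\rm comp}\ge\max\{2r,m_0-1\}$.*

The proof is in Appendix B. The last value of $\theta$ is the best that holds for all $K$, as the next example shows.

**Example 1.** Let $K=p$, so the count is about $p^{1/p}r$. We claim that $m_{\rm id}\le r+p$.

Conca and Herzog [17] proved that ideals generated by linear forms satisfy
$$I_1\cdots I_K=\bigcap_{\emptyset\ne A\subset\{1,\dots,K\}}\Big(\sum_{k\in A}I_k\Big)^{|A|}.$$
Apply this to the ideals of the $U_k$. Since $d\ge 2r$, any two of them sum to the maximal ideal. Hence the annihilator of $\mathcal S$ is spanned by products $\ell_1\cdots\ell_p$ with $\ell_k\in U_k^\perp$.

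Each $U_k^\perp$ has a basis of linear forms involving the first $r$ coordinates and one other. The annihilator is therefore spanned by forms in at most $r+p$ coordinates, and the projections of size $r+p$ determine it.

For the next two values of $K$ we can compute $m_-$ exactly.

**Proposition 1.** *Let $K\le p+2$ and $c=m-r\ge1$. Then $M(m)-R(m)=\max\{h_K(m),0\}$, where $h_K(m)$ is the coefficient of $t^{m-1}$ in $(1-t^c)^K/(1-t)^{p+1}$. For $K\in\{p+1,p+2\}$ it follows that*
$$m_-=1+\lceil Kr/p\rceil .$$

The case $K\le p$ is in [6], and the case $K=p+1$, $c=2$ is in [9].

*Proof.* Fix $c$. Let $q_K(m)$ be the dimension of the space of degree-$p$ forms vanishing on $K$ generic subspaces of dimension $\max\{m-c,0\}$ in $\mathbb R^m$. Put $q_K(m)=0$ for $m\le0$. Restricting forms to the last subspace gives
$$q_K(m)\ge q_{K-1}(m)-q_{K-1}(m-c).\tag{1}$$
The numbers $h_K$ satisfy (1) with equality, and $h_0=q_0$.

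For an upper bound, identify $\mathbb R^m$ with the polynomials in $z$ of degree less than $m$. Specialize $U_k$ to the multiples of $(z-k)^c$. Then $\operatorname{Sym}^p\mathbb R^m$ consists of the symmetric polynomials in $z_1,\dots,z_p$ of degree less than $m$ in each variable. These are the forms of degree $m-1$ in the elementary symmetric polynomials $e_0,\dots,e_p$. The space $\operatorname{Sym}^pU_k$ consists of the multiples of $\ell_k^c$, where
$$\ell_k=\prod_i(z_i-k)=\sum_j(-k)^{p-j}e_j .$$
Any $p+1$ of these linear forms are independent.

For $K\le p+1$ the $\ell_k^c$ form a regular sequence, so $q_K\le h_K$. Equality follows from (1) by induction. For $K=p+2$ we use Stanley's theorem [16]: multiplication by any power of $x_0+\dots+x_p$ on $\mathbb R[x_0,\dots,x_p]/(x_0^c,\dots,x_p^c)$ has maximal rank in each degree. It gives $q_K\le\max\{h_K,0\}$, and (1) again gives equality.

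Finally, let $b_j$ be the coefficients of $(1+t+\dots+t^{c-1})^{p+1}$. They are positive exactly for $0\le j\le\sigma=(p+1)(c-1)$, symmetric, and strictly increasing up to the middle. Thus $h_{p+1}(m)=b_{m-1}$ is positive exactly when $m-1\le\sigma$. Likewise $h_{p+2}(m)=b_{m-1}-b_{r-1}$ is positive exactly when $m+r-2<\sigma$. Both conditions rearrange to $p(m-1)\ge Kr$. ∎

For $p=3$ and $r=1,\dots,6$, the formula gives $3,4,5,7,8,9$ when $K=4$ and $3,5,6,8,10,11$ when $K=5$. These agree with the identification thresholds computed numerically in [1, Table 1].

### 3.4 Sufficient conditions

**Theorem 3.** *Unless $2^p<K<n^p$,*
$$m_+\le\max\{2,K^{1/p}\}\,r+O(\log^{p-1}r).$$
*In the excluded range, which is empty for $p\ge 6$, the bound holds with its first term multiplied by $1+2^{-p}$.*

The proof is in Appendix B. Lemma 1 and Theorems 2 and 3 now give matching bounds.

**Corollary 1.** *Unless $2^p<K<n^p$,*
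$$m_{\rm comp}=\max\{2,K^{1/p}\}\,r+O(\log^{p-1}r).$$
*If in addition $K\ge2^p$, the same formula holds for $m_{\rm id}$.*

### 3.5 Implications for LADMC

Corollary 1 determines the useful range of tensor orders for large $r$. Order $p=\max\{3,\lceil\log K\rceil\}$ already achieves $(2+o(1))r$ entries per column, and no order achieves fewer than $2r$. Since $r+1$ entries suffice for methods that use the union of subspaces model directly [18], LADMC at its best order loses asymptotically a factor of exactly two.

The corollary also confines the savings seen in [1, Table 1]. A saving proportional to $r$ is impossible once $K\ge n^p$. Below the threshold of Theorem 2, every canonical projection is the whole space, so no better analysis of these projections can help.

## 4 Conclusion

We have located the per-column sampling threshold of LADMC on generic unions of subspaces to within a polylogarithmic additive error. The results concern uniqueness, and do not bound the running time or optimize the number of columns.

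Three questions remain open. The exact conjectures of [1] and [3] require removing the error term. For $p\in\{3,4,5\}$ and $2^p<K<3^p$, our bounds are only within a factor $1+2^{-p}$ of the count. For $p<K<2^p$, we bound $m_{\rm id}$ but do not determine its leading constant.

## Appendix A. Proof of Theorem 1

We first treat tensor products in which each factor has its own subspaces, and then pass to symmetric powers.

### A.1 Boxes

A *box* is a vector in $[0,1]^p$. Its coordinates are its *sides*, and their product is its *volume*.

**Definition 1.** Consider a finite family of boxes, the $k$th having sides $\beta_{k1},\dots,\beta_{kp}$.

- The family *covers* if there is an integer $C$ such that any spaces $V_1,\dots,V_p$, of dimensions $m_1,\dots,m_p$, have subspaces $U_{ki}\subset V_i$ with $\dim U_{ki}\le\beta_{ki}m_i+C$ for which the products $\bigotimes_iU_{ki}$ span $\bigotimes_iV_i$.
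- It *packs* if the same holds with $\dim U_{ki}\ge\beta_{ki}m_i-C$ and with the products linearly independent.
- It *tiles* if it both covers and packs.

Spanning and independence are open conditions. We may therefore take the $U_{ki}$ generic, of dimension $\min\{m_i,\lfloor\beta_{ki}m_i+C\rfloor\}$ for covering and $\max\{0,\lceil\beta_{ki}m_i-C\rceil\}$ for packing.

Covering survives enlarging or adding boxes, and packing survives shrinking or deleting them. Both survive adding a box with a zero side.

**Lemma 2.**

*(a) If translates of the boxes partition the unit cube, the family tiles.*

*(b) (Averaging.) If finitely many families tile and differ only in their sides in direction $i$, then every convex combination of them tiles.*

*(c) (Subdivision.) Suppose $\mathcal B$ and $\mathcal B'$ tile and $B\in\mathcal B$. Replacing $B$ by its coordinatewise products with the boxes of $\mathcal B'$ gives a family that tiles.*

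*Proof.* For (a), index a basis of $V_i$ by the points $j/m_i\in[0,1)$. Use the coordinate subspaces cut out by the half-open translates.

For (b), let the weights be $\lambda_1,\dots,\lambda_J$, and take a constant $C$ valid for all the families. Split $V_i=\bigoplus_jV_i^{(j)}$ with $|\dim V_i^{(j)}-\lambda_jm_i|\le1$. In $V_i^{(j)}$ choose generic subspaces for the $j$th family. In the other factors the required dimensions do not depend on $j$, so one generic choice serves every $j$. The subspaces $U_{ki}=\bigoplus_jU_{ki}^{(j)}$ then work with constant $J(C+1)$.

For (c), apply the definition for $\mathcal B'$ inside the subspaces assigned to $B$. The two constants add. ∎

### A.2 Equal rectangles

**Lemma 3.** *Let $g$ be a positive integer, and let $\alpha,\beta>0$ satisfy $g\alpha\beta=1$ and $\alpha+\beta\le1$. Then $g$ copies of the box $(\alpha,\beta,1,\dots,1)$ tile.*

*Proof.* Take the whole space in every factor after the second.

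*Covering.* We show that generic $U_k\subset V_1$ and $W_k\subset V_2$, of any dimensions $r_1\ge\alpha m_1$ and $r_2\ge\beta m_2$, satisfy $\sum_kU_k\otimes W_k=V_1\otimes V_2$.

Work over $\mathbb C$ and suppose not. Then every choice of subspaces admits a nonzero map $A:V_1\to V_2^*$ with $A(U_k)\subset W_k^\perp$ for all $k$. Some fixed values $s=\operatorname{rank}A$ and $u_k=\dim A(U_k)$ occur for a Zariski dense set of choices. This gives three inequalities:
$$\sum_k(r_1-u_k)(s-u_k)\le s(m_1-s),\tag{2}$$
$$\sum_k\big[u_kr_2-u_k(s-u_k)\big]\le s(m_2-s),\tag{3}$$
$$\sum_k\big[(r_1-u_k)(s-u_k)+u_kr_2\big]<s(m_1+m_2-s).\tag{4}$$

For (2), the kernel of $A$ has $s(m_1-s)$ parameters. Given the kernel, the condition on $U_k$ has codimension $(r_1-u_k)(s-u_k)$.

For (3), the image of $A$ has $s(m_2-s)$ parameters, and $A(U_k)$ inside it has $u_k(s-u_k)$. Given $A(U_k)$, the condition on $W_k$ has codimension $u_kr_2$.

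For (4), the map $A$ has $s(m_1+m_2-s)-1$ parameters up to scale, and we impose the conditions on both $U_k$ and $W_k$.

Each summand is convex in $u_k$, so we may replace every $u_k$ by the mean $u$, which lies in $[0,\min\{r_1,s\}]$. Put
$$x=g\alpha(s-u)/s,\qquad y=g\beta u/s .$$
Then $\beta x+\alpha y=1$ and $xy=gu(s-u)/s^2$. Inequality (4) gives $gur_2<m_1m_2$, so $sy<m_1$. Lowering $r_1,r_2$ to $\alpha m_1,\beta m_2$ preserves all three inequalities, which become
$$m_1(x-1)\le s(xy-1),\qquad m_2(y-1)\le s(xy-1),$$
$$m_1(x-1)+m_2(y-1)<s(xy-1).$$

If $y<1$, then $x>1$ because $\alpha+\beta\le1$. Hence $s(xy-1)<s(x-1)\le m_1(x-1)$, contradicting the first inequality. In the same way, $x<1$ contradicts the second. If $x,y\ge1$, then
$$m_1(x-1)+m_2(y-1)\ge sy(x-1)+s(y-1)=s(xy-1),$$
contradicting the third.

*Packing.* Let $r_1=\lfloor\alpha m_1\rfloor$ and $r_2=\lfloor\beta m_2\rfloor$. The claim is immediate if $r_1=0$ or $gr_2\le m_2$. Otherwise let $Y$ be a space of dimension $\nu=gr_2-m_2$.

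The pair $\alpha'=1-\alpha$, $\beta'=\alpha\beta/(1-\alpha)$ also satisfies the hypotheses of the lemma. Moreover $m_1-r_1\ge\alpha'm_1$ and $\nu\le(g-1/\beta)r_2=r_2/\beta'$. By the first part, there are $U_k\subset V_1$ of dimension $r_1$ and $Y_k\subset Y$ of dimension $\min\{r_2,\nu\}$ with
$$\sum_kU_k^\perp\otimes Y_k=V_1^*\otimes Y.\tag{5}$$

Choose spaces $W_k$ of dimension $r_2$ and surjections $W_k^*\to Y_k$. The $Y_k$ span $Y$, so the dual map embeds $Y^*$ in $\bigoplus_kW_k$. The quotient has dimension $m_2$, and we take it as $V_2$.

An element of $\bigoplus_kU_k\otimes W_k$ that maps to zero in $V_1\otimes V_2$ comes from some $A\in V_1\otimes Y^*$. This $A$ annihilates every $U_k^\perp\otimes Y_k$, so $A=0$ by (5). Thus the $W_k$ embed in $V_2$, and the products $U_k\otimes W_k$ are independent. ∎

### A.3 Tiling by small boxes

**Proposition 2.** *A family of total volume $1$ whose sides are all at most $1/n$ tiles.*

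*Proof.* Multiply all lengths by $n$, so that the container is $[0,n]^p$ and all sides are at most 1. We repeatedly replace the family by finitely many families of volume $n^p$, in such a way that it tiles if they all do. Boxes that acquire a zero side are discarded. A *domino in direction $i$* has side 2 in that direction and side 1 in the others.

**Step 1: make almost every box a unit cube.** Fix all sides except those in direction $i$. The sides in direction $i$ form a point of a polytope
$$\Big\{t: 0\le t_k\le1,\ \sum_kw_kt_k=n^p\Big\},$$
where $w_k$ is the product of the other sides of box $k$. A vertex of this polytope has at most one coordinate in $(0,1)$. By averaging, it suffices to treat the vertices.

Do this for $i=1,\dots,p$. Afterwards each direction has at most one non-integer side. At most $p$ boxes are not unit cubes, and each of these has volume below 1. The number of unit cubes is therefore at least
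$$n^p-p+1\ge7(p-1)+1 .$$
This is enough for the next two steps.

**Step 2: make the sides integral in each direction $i<p$.** Treat these directions in turn. Suppose a box has side $t\in(0,1)$ in direction $i$, and let $w\le1$ be the product of its other sides. Take seven unused unit cubes. In direction $i$, the sides of these eight boxes satisfy
$$(t;\mathbf 1)=(1-t)\Big(0;\big(1+\tfrac{wt}{7}\big)\mathbf 1\Big)+t\Big(1;\big(1-\tfrac{w(1-t)}{7}\big)\mathbf 1\Big),$$
where $\mathbf 1\in\mathbb R^7$ is the all-ones vector. Both terms preserve the total volume. We may thus assume that $t\in\{0,1\}$ and that the seven boxes have equal sides in direction $i$, with sum $\Sigma\in(6,8)$.

Choose $e\in\{1,2\}$ so that $\phi=(\Sigma-2-e)/5$ lies in $[3/5,4/5]$. The seven equal sides are the average of the permutations of
$$(2,e,\phi,\phi,\phi,\phi,\phi),$$
so we may replace them by this vector. This creates at most two dominoes in direction $i$.

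Now replace the five boxes of side $\phi$ by a single *plate*. It has side 2 in direction $i$, side $5\phi/2\in[3/2,2]$ in direction $p$, and side 1 elsewhere. Relative to the plate, each of the five boxes has sides $\alpha=\phi/2$ and $\beta=2/(5\phi)$ in these two directions, so $5\alpha\beta=1$.

The convex function $\alpha+1/(5\alpha)$ equals $29/30$ at $\alpha=3/10$ and $9/10$ at $\alpha=2/5$. Hence $\alpha+\beta\le1$, and Lemmas 3 and 2(c) justify the replacement. All sides in direction $i$ are now integers, and the only new non-integer side is in direction $p$.

**Step 3: make the sides integral in direction $p$.** Non-integer sides now belong only to plates and to at most one other box, whose remaining sides are all 1. Let the plate sides in direction $p$ vary in $[1,2]$ and that box's side vary in $[0,1]$, with total volume fixed. By averaging, pass to a vertex of this polytope.

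At most one side is now non-integer. Since the total volume is an integer, such a side belongs to a plate and equals $3/2$. In that case take one more unit cube, and average the two sides in direction $p$ using
$$(3/2,\,1)=\tfrac12(1,2)+\tfrac12(2,0).$$
This preserves volume and creates at most one domino in direction $p$.

**Step 4: place the boxes.** Put $q=p-1$. We claim that the grid $\{0,\dots,n-1\}^q$ contains two dominoes in each direction, all disjoint, with a cell left over.

For $n=3$ and $q=2$, arrange four dominoes around the central cell. To add a dimension, keep the existing arrangement in layer 0 and put two new dominoes across layers 1 and 2.

For $n=2$ and $q\ge5$, take the pairs $\{e_{i+1},\,e_i+e_{i+1}\}$, where the $e_i$ are the standard basis vectors and indices are modulo $q$. Take also their images under $v\mapsto\mathbf 1-v$. The cells used are distinct and have Hamming weights $1$, $2$, $q-2$ or $q-1$. The origin is left over.

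Thicken this arrangement to length 2 in direction $p$. For each $i<p$ we obtain two $2\times2$ blocks in directions $i$ and $p$. One holds the plate made in direction $i$, and the other holds the dominoes in direction $i$. The spare cell, once thickened, holds the domino in direction $p$.

All remaining boxes are unit cubes, and by volume they fill exactly the empty cells. Lemma 2(a) finishes the proof. ∎

### A.4 Passing to symmetric powers

**Lemma 4.** *Let $\alpha_1,\dots,\alpha_K\in[0,1]$. If the cubes with these sides cover, then conclusion (a) of Theorem 1 holds. If they pack, then conclusion (b) holds.*

*Proof.* For integers $a<b$, an *arrangement of type $J=(a,b]$* consists of a space $V$ of dimension $|J|=b-a$ and linear maps $U_k\to V$, where
$$\dim U_k=\lfloor\alpha_kb\rfloor-\lfloor\alpha_ka\rfloor .$$
These dimensions are within 1 of $\alpha_k|J|$, and they add when $J$ is cut in two. Generically the maps are injective.

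Given arrangements of types $J_1,\dots,J_t$ and positive integers $j_1+\dots+j_t=p$, consider the induced map
$$\Phi:\bigoplus_k\bigotimes_{i=1}^t\operatorname{Sym}^{j_i}U_{ki}\longrightarrow\bigotimes_{i=1}^t\operatorname{Sym}^{j_i}V_i .$$
In the covering case, let $E_i=V_i$ and $N=(\operatorname{im}\Phi)^\perp$. In the packing case, let $E_i=\bigoplus_kU_{ki}^*$ and $N=\ker\Phi$. In both cases $N$ is a space of polynomials of multidegree $(j_1,\dots,j_t)$ on $E_1\times\dots\times E_t$.

Say that *$s$ directions suffice* if there are arrangements of these types, and $s$ vectors in each $E_i$, such that no nonzero $f\in N$ has zero derivative along all these vectors. This is the injectivity of a linear map depending polynomially on the data. If it holds once, it therefore holds generically.

**Claim.** There is an integer $C_0\ge K$ such that $s_t=C_0(3L)^{p-t}$ directions suffice whenever $L\ge1$ is an integer and all $|J_i|\le2^L$.

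We use downward induction on $t$. For $t=p$, let $U'_{ki}$ be the subspaces supplied by Definition 1. Choose $U_{ki}\subset V_i$ of the prescribed dimension so that one of $U_{ki},U'_{ki}$ contains the other.

- In the covering case, at most $K(C+1)$ vectors span a space $W_i$ with $U'_{ki}\subset U_{ki}+W_i$ for all $k$. An element of $N$ with zero derivative along every $W_i$ vanishes on every $\prod_iU'_{ki}$, so it is zero.
- In the packing case, take the at most $K(C+1)$ functionals that cut out the spaces $U_{ki}\cap U'_{ki}$ inside the $U_{ki}$. An element of $N$ with zero derivative along these lies in $\bigoplus_k\bigotimes_iU'_{ki}$, so it is zero.

Thus $C_0=K(C+1)$ works for $t=p$.

Now let $t<p$, and assume without loss of generality that $j_1\ge2$. Put $s=s_{t+1}$. We show by induction on $\ell\le L$ that $(2\ell+1)s$ directions suffice when $|J_1|\le2^\ell$. This proves the claim, because $2L+1\le3L$.

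If $|J_1|=1$, then $\dim E_1\le K\le s$, and a basis of $E_1$ suffices. Otherwise cut $J_1$ into two nonempty intervals of length at most $2^{\ell-1}$. Take the first arrangement to be a direct sum of generic arrangements of these two types, and take the others generic. Then $E_1=E'\oplus E''$ and
$$N=N_0\oplus\dots\oplus N_{j_1},$$
where $N_a$ is the part of degree $a$ on $E'$.

In $E_1$ choose $s$ generic vectors of $E'$, $s$ generic vectors of $E''$, and $(2\ell-1)s$ generic vectors $w'+w''$. In each other $E_i$ choose $(2\ell+1)s$ generic vectors. Suppose $f=\sum_af_a\in N$ has zero derivative along all of them.

The derivatives along the chosen vectors of $E'$, $E''$ and $E_i$ with $i>1$ respect the grading, so they annihilate each $f_a$. For $0<a<j_1$, the space $N_a$ is an instance with $t+1$ arrangements. Hence these $f_a$ vanish. The remaining derivatives give
$$0=\partial_{w'+w''}f=\partial_{w'}f_{j_1}+\partial_{w''}f_0 .$$
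The two terms have degrees $j_1-1\ge1$ and $0$ on $E'$, so each is zero. The induction on $\ell$, applied to each half, gives $f_{j_1}=f_0=0$. The claim follows.

Finally take $t=1$, $L=\lceil\log 2m\rceil$ and $s=s_1=O(\log^{p-1}m)$. We may assume $s\le m$, since bounded $m$ can be absorbed into the constant.

In the covering case, use the type $(0,m+s]$, and let $W$ be an $s$-dimensional space containing the chosen directions. No nonzero degree-$p$ form on $V/W\cong\mathbb R^m$ vanishes on the images of all the $U_k$. These images have dimensions at most $\alpha_km+s$.

In the packing case, use the type $(0,m]$. Replace $U_k$ by the common kernel of the $k$th components of the $s$ directions. The resulting subspaces have dimensions at least $\lfloor\alpha_km\rfloor-s$, and their symmetric powers are independent.

Enlarging or shrinking the subspaces, and using openness, gives (a) and (b). ∎

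*Proof of Theorem 1.* The cubes with sides $\alpha_k$ tile by Proposition 2. Apply Lemma 4. ∎

## Appendix B. Proofs of Theorems 2 and 3

For $a\ge1$, Lemma 4 gives two implications.

- If $K$ cubes of side $1/a$ cover, then $m_-\ge ar-O(\log^{p-1}r)$.
- If they pack, then $m_+\le ar+O(\log^{p-1}r)$.

**The sharp cases.** For $K\ge n^p$, the $K$ cubes of side $K^{-1/p}$ tile by Proposition 2. For $K=2^p$ they tile by Lemma 2(a). Deleting boxes shows that $K\le2^p$ cubes of side $1/2$ pack.

**Adding one box.** Suppose $k$ equal boxes tile. Add a copy whose side in direction $i$ is zero, and average over permutations of the boxes. This shows that $k+1$ equal boxes tile, with the side in direction $i$ multiplied by $k/(k+1)$.

**The factor $1+2^{-p}$.** Start from $2^p$ cubes of side $1/2$. Add boxes one at a time, always shrinking a longest side. The ratio of the longest side to the shortest never exceeds $\tau=1+2^{-p}$. With $K$ boxes, the geometric mean of the sides is $K^{-1/p}$. Hence $K$ cubes of side $\tau K^{-1/p}$ cover, and $K$ cubes of side $K^{-1/p}/\tau$ pack.

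**The factor $p^{-1/p}$.** For $K\le p$ the bound follows from $m_->r$. Otherwise put $a=(K/p)^{1/p}>1$, $K_0=1$ and $K_i=\lceil aK_{i-1}\rceil$. Start from the unit cube, and add boxes using direction $i$ until there are $K_i$ of them, for $i=1,\dots,p$. The result is a tiling by $K_p$ boxes with sides $K_{i-1}/K_i\le1/a$. Since
$$K_p<a^p+\dots+a+1\le pa^p+1=K+1,$$
it follows that $K$ cubes of side $1/a$ cover.

**The lower bound for completion.** If $m<2r$, the projections of $U_1$ and $U_2$ to $m$ coordinates share a nonzero vector, so $R(m)<K\rho$. Thus $m_+\ge2r$. Together with $m_+\ge m_0-1$ and Lemma 1, this completes both proofs. ∎
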